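# Lyapunov Functions and Relaxation Times in Asymmetric Networks with Self-Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric recurrent networks of $N$ binary neurons have been proposed as a substrate for local learning, with a self-coupling $J_D$ that helps the dynamics settle. We ask how much self-coupling removes every cycle, and how long the resulting relaxation takes.

For independent Gaussian couplings of variance $1/N$, we prove that with high probability every $J_D\ge 7$ gives the asynchronous dynamics a Lyapunov function, for every input. Without input, every trajectory then stops within $21N$ flips, whereas cycles exist for sufficiently small constant $J_D$. For arbitrary couplings whose antisymmetric part has operator norm at most one, the worst-case threshold is $\frac2\pi\log N+O(1)$.

We then consider Gaussian networks without input, with an initial state and update orders independent of the couplings. For $J_D\ge C\sqrt{\log\log N}$, we show that the number of sweeps to convergence is $1+\sqrt N e^{-J_D^2/2}$, up to powers of $\log N$. Thus a network can be free of cycles and still need $N^{1/2-o(1)}$ sweeps to stop.

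# 1. Introduction

## 1.1 Motivation

A symmetric Hopfield network converges because each flip lowers an energy [5]. This guarantee is usually given up together with symmetry. Scardecchia [1] and Badalotti et al. [2] nevertheless base a learning rule on the fixed points of an asymmetric network, stabilized by a self-coupling $J_D$. In the simulations of [1], the asynchronous dynamics converges above a threshold $J_a(N)$ that varies slowly with the size of the network.

Those simulations concern typical trajectories. We ask a stronger question: *can a self-coupling of order one give a fully asymmetric network a Lyapunov function?* Such a self-coupling is far too weak to hold each neuron in place, since suitable states produce local fields of order $\sqrt N$. We show that the answer is nevertheless yes for random couplings.

In particular, the convergence threshold stays bounded if the network is given enough time. This raises the question of how much time is needed. We answer it for slowly growing $J_D$, and find that a limited time budget does produce a threshold that grows with $N$.

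## 1.2 Structure of the Paper

- In Chapter 2, we review earlier convergence criteria and the methods that we borrow.
- In Chapter 3, we construct the Lyapunov function. The self-coupling required is of order one for Gaussian couplings (Theorem 1), and logarithmic in the worst case at bounded operator norm (Theorem 2).
- In Chapter 4, we determine the relaxation time of the Gaussian network without input, up to logarithmic factors, when $J_D\ge C\sqrt{\log\log N}$ (Theorem 3).

# 2. Background and Related Work

## 2.1 Convergence of Threshold Networks

Energy functions for symmetric networks go back to [5, 6]. For asymmetric couplings, the classical sufficient condition is the diagonal dominance $J_D\ge\frac12\max_i\sum_j|J_{ij}-J_{ji}|$ of Xu, Hu and Kwong [7]. Near-potential games use a similar comparison, one move at a time [8]. For Gaussian couplings, diagonal dominance requires $J_D$ of order $\sqrt N$.

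## 2.2 Dynamics of Random Asymmetric Networks

Limit cycles of random asymmetric networks are counted in [9], and cycles of interacting hysteretic elements are studied in [10]. The effect of self-coupling on rate networks is analyzed by mean-field methods in [11]. For the binary model, the review [4] quotes a dynamical threshold near $0.8$.

The closest result is that of Scardecchia and Zecchina [3], whose dynamical mean-field calculation predicts a finite threshold for a dendritic variant. It is a non-rigorous description of typical trajectories as $N\to\infty$. Our Theorem 1 gives exact convergence of all trajectories, at the price of a larger constant.

The slow relaxation in Chapter 4 has an analogue in the Hébraud–Lequeux model of amorphous solids. There, Sollich, Olivier and Bresch [12] found by asymptotic expansion that the activity decays as $t^{-2}$. Extrapolating this law to activity $1/N$ suggests the time scale $\sqrt N$. Our proof works directly with the finite network.

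## 2.3 Methods

The Lyapunov function below is an instance of Willems' available storage [13]. We bound it using the repeated bisection that Fernandez de la Vega applied to random tournaments [14]. The logarithm in Theorem 2, and its Hilbert-type extremal matrix, parallel the theory of triangular truncation [15]. Chapter 4 uses a particle version of the first-passage integral equations [16], and Widman's hole-filling argument [17].

# 3. A Lyapunov Function for Asymmetric RNNs

In this chapter, we reduce the absence of cycles to a bound on the work done by the antisymmetric couplings. We then estimate this work for random couplings and for arbitrary ones.

## 3.1 Model Definition

The state is $s\in\{\pm1\}^N$, with $N\ge2$. The coupling matrix $J$ has zero diagonal, and $b\in\mathbb R^N$ is a constant input. Neuron $i$ is *unstable* if its margin is negative:

$$J_D+s_i(Js+b)_i<0 .$$

Changing the sign of one unstable neuron is a *legal flip*. A *cycle* is a nonempty sequence of legal flips that returns to its starting state. A *Lyapunov function* is a function of the state that decreases strictly at every legal flip.

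We write $S=(J+J^\top)/2$ and $A=(J-J^\top)/2$, and $\|\cdot\|$ denotes the operator norm. We call $J$ *Gaussian* if its off-diagonal entries are independent $\mathcal N(0,1/N)$ variables, as in [1].

**Theorem 1.** *Let $J$ be Gaussian.*

*(a) With probability tending to one, the following statements hold simultaneously for all $J_D\ge7$ and all $b$.*

- *The network has a Lyapunov function, and every sequence of legal flips has length at most $21N+5\|b\|_1$.*
- *If $J_D\ge8.5$, this bound on the number of flips also holds when arbitrary sets of unstable neurons flip together, as in the synchronous dynamics.*
- *A Lyapunov function still exists after any symmetric matrix with zero diagonal is added to $J$.*

*(b) There is $c_0>0$ such that, for $b=0$ and each fixed $J_D\in[0,c_0]$, a cycle exists with probability tending to one.*

**Theorem 2.** *For any $J$ and $b$, the network has a Lyapunov function if*

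$$J_D\ge\frac2\pi(\log N+2)\,\|A\| .$$

*Conversely, there is an antisymmetric $J$ with $\|J\|<1$ which, for $b=0$, has a cycle whenever $J_D<\frac2\pi\log(N/2)$.*

## 3.2 Work along Closed Walks

A *walk* $\gamma=(s^0,\dots,s^K)$ is a sequence of single flips, legal or not. Its length is $|\gamma|=K$, and its *work* is

$$W(\gamma)=\sum_{k<K}\langle s^{k+1}-s^k,As^k\rangle=\sum_{k<K}\langle s^{k+1},As^k\rangle .$$

**Lemma 3.1.** *Suppose that $W(\gamma)\le2\mu|\gamma|$ for every closed walk. Define*

$$V(s)=\max_{\gamma\text{ starting at }s}\bigl(W(\gamma)-2\mu|\gamma|\bigr),\qquad \mathcal L(s)=-\tfrac12\langle s,Ss\rangle-\langle b,s\rangle+V(s).$$

*A legal flip lowers $\mathcal L$ by more than $2(J_D-\mu)$. Flipping $q\ge1$ unstable neurons together lowers it by more than $2q(J_D-\mu-\|S\|)$.*

*Proof.* Erasing a loop cannot decrease $W-2\mu|\gamma|$, so the maximum exists.

Suppose that $q$ unstable neurons flip, taking $s$ to $s'=s+\Delta$. Instability gives $\langle\Delta,Js+b\rangle>2qJ_D$. Performing these flips one at a time gives a walk whose work is $\langle\Delta,As\rangle$ plus a term that changes sign when the order is reversed. Choosing the better of the two orders gives

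$$V(s)\ge\langle\Delta,As\rangle-2\mu q+V(s').$$

Hence

$$\mathcal L(s)-\mathcal L(s')\ge\langle\Delta,Js+b\rangle-2\mu q+\tfrac12\langle\Delta,S\Delta\rangle .$$

The last term vanishes if $q=1$, and is always at least $-2q\|S\|$. ∎

## 3.3 Random Couplings

*Proof of Theorem 1(a).* The norms of the Wigner matrices $S$ and $\mathrm iA$ converge in probability to $\sqrt2$. We may therefore assume that both are below $1.42$.

Let $\beta(m)$ be the maximum of $\langle x,Ay\rangle$ over $x,y\in\{0,\pm1\}^N$ with at most $m$ nonzero entries each. There are at most $(2eN/m)^{2m}$ such pairs. Each gives a centered Gaussian variable of variance at most $m^2/(2N)$. With $f(\alpha)=\sqrt{2\alpha\log(2e/\alpha)}$, a union bound gives

$$\mathbb P\bigl(\beta(m)>1.02\,m f(m/N)\bigr)\le(2eN/m)^{-0.08m}.$$

The sum over $1\le m\le N$ tends to zero, so we may assume that none of these events occurs.

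Define the *area* of a walk by

$$\mathrm{Ar}(\gamma)=\sum_{k<K}\langle s^{k+1}-s^k,A(s^k-s^0)\rangle=W(\gamma)-\langle s^K,As^0\rangle .$$

If $\gamma$ consists of $\gamma'$ followed by $\gamma''$, with displacements $2y$ and $2x$ respectively, then

$$\mathrm{Ar}(\gamma)=\mathrm{Ar}(\gamma')+\mathrm{Ar}(\gamma'')+4\langle x,Ay\rangle .$$

Let $w_j$ be the largest area of a walk of length at most $m_j=\lceil N/2^j\rceil$. Bisection gives $w_{j-1}\le2w_j+4\beta(m_j)$, and $w_j=0$ once $m_j=1$. Therefore

$$w_1\le\sum_{j=2}^{\lceil\log_2N\rceil}2^j\beta(m_j)\le1.02\,N\Bigl(\sum_{j\ge2}f(2^{-j})+o(1)\Bigr).$$

The last step is dominated convergence, using $m_j\le3N/2^j$.

The first six terms of the series sum to less than $4.28$. The sixth is below $0.32$, and all subsequent ratios are below $3/4$. The series is thus less than $5.24$. Adding $\langle s^K,As^0\rangle\le1.42N$, we see that for large $N$ each walk of length at most $m_1$ has work at most $6.8N$.

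An arbitrary walk splits into at most $2|\gamma|/N+1$ such pieces, so

$$W(\gamma)\le13.6\,|\gamma|+6.8N .$$

Lemma 3.1 applies with $\mu=6.8$, and $0\le V\le6.8N$. The range of $\mathcal L$ has length at most $8.22N+2\|b\|_1$. Under the stated conditions on $J_D$, the function $\mathcal L$ drops by more than $0.4$ per flip, which gives the bounds on the number of flips. Finally, adding a symmetric matrix leaves $A$ unchanged. ∎

The second part uses a first-moment version of the overlap gap discussed in [1].

*Proof of Theorem 1(b).* Let $m=\lfloor\delta N\rfloor$ for a small constant $\delta$. We claim that, with probability tending to one, every state at Hamming distance between $m$ and $3m$ from a fixed point has more than $m$ unstable neurons.

Fix two states $s,s'$ at such a distance, and assume $J_D\le\frac12$. Each neuron is stable in $s$ with probability at most $\frac12+J_D$. If $s_i=s_i'$, the two fields of neuron $i$ have correlation $\rho\le1-\delta$. It is then stable in both states with probability at most

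$$\frac12-\frac{\arccos\rho}{2\pi}+J_D\le\frac12+J_D-\frac{\sqrt\delta}5 .$$

The rows of $J$ are independent. Sum over $s$, $s'$, and a set of $m$ neurons allowed to be unstable in $s'$. At least $N/2$ rows carry both constraints, so the claim fails with probability at most

$$\exp\Bigl(N\bigl[O(\delta\log(1/\delta))+2J_D-\sqrt\delta/10\bigr]\Bigr).$$

This tends to zero if $\delta$, and then $c_0$, are chosen small enough.

Choose a maximal family of fixed points at mutual distances at least $m$, and call them centers. By the claim, they are more than $3m$ apart. Let $\Omega$ be the set of states at distance at least $m$ from every center. It is nonempty, and by maximality it contains no fixed point.

Every state in $\Omega$ has a legal flip that stays in $\Omega$. This is clear unless the state is at distance exactly $m$ from a center. In that case it has more than $m$ unstable neurons, so some legal flip moves it away from that center, and the other centers are too far to matter. There is thus an infinite sequence of legal flips, and hence a cycle. ∎

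## 3.4 Arbitrary Couplings

*Proof of Theorem 2.* Extend a closed walk of length $K$ periodically, and take its discrete Fourier expansion $s^k=\sum_\xi c_\xi e^{\mathrm i\xi k}$. Since $c_\xi^*Ac_\xi$ is purely imaginary,

$$W=K\sum_\xi e^{-\mathrm i\xi}c_\xi^*Ac_\xi\le K\|A\|\sum_\xi|\sin\xi|\,|c_\xi|^2 .$$

We use the Fourier series of $|\sin\xi|$ and Parseval's identity:

$$|\sin\xi|=\frac4\pi\sum_{m\ge1}\frac{1-\cos2m\xi}{4m^2-1},$$

$$\sum_\xi(1-\cos2m\xi)|c_\xi|^2=\frac1{2K}\sum_{k<K}|s^{k+2m}-s^k|^2\le2\min(2m,N).$$

Combining these and summing by parts,

$$\frac W{2K}\le\frac4\pi\|A\|\sum_{m\ge1}\frac{\min(2m,N)}{4m^2-1}\le\frac4\pi\|A\|\sum_{m=1}^{\lceil N/2\rceil}\frac1{2m-1}\le\frac2\pi(\log N+2)\|A\| .$$

Lemma 3.1 gives the first statement.

For the converse, take $J_{jk}=1/\bigl(N\sin(\pi(j-k)/N)\bigr)$ for $j\ne k$. For $a=1,3,\dots,2N-1$, the vector $(e^{\mathrm i\pi aj/N})_j$ is an eigenvector with eigenvalue

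$$-\frac{\mathrm i}N\sum_{d=1}^{N-1}\frac{\sin(\pi ad/N)}{\sin(\pi d/N)}=-\mathrm i\,\frac{N-a}N .$$

Thus $\|J\|=1-1/N$. Start from the all-plus state and flip neurons $1,\dots,N$ in order, twice. When the turn of neuron $j$ comes,

$$s_j(Js)_j=-\frac1N\sum_{d=1}^{N-1}\frac1{\sin(\pi d/N)}\le-\frac2\pi\sum_{1\le d<N/2}\frac1d\le-\frac2\pi\log\frac N2 .$$

All these flips are legal, and they form a cycle. ∎

# 4. The Relaxation Time of a Random RNN

In this chapter, $J$ is Gaussian and $b=0$. A *sweep* visits each neuron once and flips it if it is unstable at that moment. The initial state and the orders of the sweeps are arbitrary, but independent of $J$. Let $n_t$ be the number of flips in sweep $t$, and let $T$ be the first $t$ with $n_t=0$.

**Theorem 3.** *There is an absolute constant $C$ such that, if $J_D=J_D(N)\ge C\sqrt{\log\log N}$, then with probability tending to one*

$$(\log N)^{-C}\le\frac{T}{1+\sqrt N\,e^{-J_D^2/2}}\le(\log N)^{C}.$$

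**Corollary.** *Fix $0<\alpha<\frac12$ and $a>0$, and let $J_D=a\sqrt{\log N}$. Then $\mathbb P(T\le N^\alpha)$ tends to one if $a>\sqrt{1-2\alpha}$, and to zero if $a<\sqrt{1-2\alpha}$.*

We represent the margins as Brownian particles whose clock advances at each flip. Both bounds then follow from one identity for the density of the particles that have not yet flipped.

## 4.1 Particle Representation

**Conventions.** Write $L=\log N$. Let $\Phi$ be the standard normal distribution function and $p_r$ the $\mathcal N(0,r)$ density. We repeatedly use $\partial_rp_r=\frac12p_r''$ and $|p_r^{(j)}|\le Cr^{-(j+1)/2}$ for $j\le4$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $N$ is large.

Each probabilistic estimate below fails with probability smaller than any prescribed power of $1/N$, after adjusting its constants. We can therefore take union bounds over polynomially many indices, and over polynomially fine grids of real parameters. Passing from a grid to all values uses monotonicity or a polynomial Lipschitz bound. We work on the event that all the estimates hold.

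By changing signs of rows and columns, assume that the initial state is all-plus. Rescale the couplings to have variance $1/(N-1)$, so that the self-coupling becomes $\kappa=J_D\sqrt{N/(N-1)}$. If $\kappa>3\sqrt L$, then $T=1$ with probability tending to one. We thus assume $\kappa\le3\sqrt L$, and put

$$\varepsilon=\max\bigl(e^{-\kappa^2/2},\,L^{C_0}/\sqrt N\bigr),\qquad\nu=L^4/\sqrt N .$$

The large constant $C_0$ is chosen after the other constants of the proof. The hypothesis of the theorem ensures that $\varepsilon\le L^{-C_0}$ and $\Phi(1-\kappa)\le L^{-3}$.

**Revealing the couplings.** Call a neuron *alive* until it flips, and for the moment freeze it afterwards. Reveal the row sums $Z_i$ of $J$, and then reveal column $j$ when neuron $j$ flips.

The next flip is determined by what has been revealed. Conditionally on this information, the rows are independent and the unrevealed entries of each row are exchangeable. We can therefore construct the entries of row $i$, in the order in which they are revealed, as successive increments of a Brownian motion $U_i$. These motions are independent, and $Z_i=U_i(1)$. After $k$ flips, an alive neuron has margin

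$$\kappa+Z_i-2U_i\bigl(k/(N-1)\bigr).$$

During the first $\lceil N/L^2\rceil$ flips, every field moves by at most $C/\sqrt L<1$. Only neurons with $Z_i<1-\kappa$ can flip in this period, and there are fewer than $N/L^2$ of them. The total number of flips $K$ is therefore less than $N/L^2$. The field of a flipped neuron stays below $2-\kappa$, so that neuron remains stable. Freezing thus has no effect.

**The clock.** Divide the margin by $1-k/(N-1)$, and write the Brownian bridge of $U_i$ as a time-changed Brownian motion. The result is $X_i(\tau_k)$, where

$$X_i(\tau)=\kappa+Z_i+d_i\tau+B_i(\tau),\qquad d_i=\frac{\kappa-Z_i}4,\qquad\tau_k=\frac{4k}{N-1-k}.$$

The $B_i$ are independent standard Brownian motions, independent of the $Z_i$. For $u,v\in[0,1]$,

$$|d_i|\le C\sqrt L,\qquad|X_i(u)-X_i(v)|\le C\sqrt{L(|u-v|+1/N)} .\tag{1}$$

The variable $X_i(u)/(1+u/4)$ has law $\mathcal N(\kappa,1)$. Let $g(u,y)$ be the density of $X_i(u)$. Its first and second derivatives are bounded for $u,|y|\le1$, and $g(u,y)\le\varepsilon e^{\kappa\max(y,0)}$.

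Number the flips $l=0,\dots,K-1$. Flip $l$ occurs at clock $\tau_l$, is made by neuron $i_l$, and has *overshoot* $o_l=-X_{i_l}(\tau_l)>0$. Let $\mathcal A_k$ be the set of neurons alive after $k$ flips.

The clock spacings lie in $[4/N,5/N]$. The function $\lambda(\tau)=4(N-1)/(N(4+\tau)^2)$ integrates to $1/N$ over each spacing. Since $r\mapsto p_r(y)$ has total variation $O(\sqrt N)$ on $r\ge1/N$, we have, for $u\ge\tau_k+1/N$,

$$\frac1N\sum_{j\le l<k}p_{u-\tau_l}(y)=\int_{\tau_j}^{\tau_k}\lambda(\tau)p_{u-\tau}(y)\,d\tau+O(N^{-1/2}).\tag{2}$$

## 4.2 The Balance Identity

Fix a future clock $u$ and a position $y$. The conditional density of $X_i(u)$ at $y$, given the paths up to $\tau$, is

$$P_i(\tau)=p_{u-\tau}\bigl(y-X_i(\tau)-d_i(u-\tau)\bigr).$$

Define $Y_k(u,y)=N^{-1}\sum_{i\in\mathcal A_k}P_i(\tau_k)$.

**Lemma 4.1.** *Uniformly in $k\le K$, $u\in[\tau_k+1/N,1]$ and $|y|\le1$,*

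$$Y_k+\frac1N\sum_{l<k}P_{i_l}(\tau_l)=g(u,y)+O\left(\frac{L^2}{\sqrt N}\sqrt{1+\frac{Y_k}{\sqrt{u-\tau_k}}}\right).\tag{3}$$

*Moreover, if $k<m\le K$ and $u\ge\tau_m+1/N$, then*

$$Y_k\ge\frac1N\sum_{k\le l<m}P_{i_l}(\tau_l)-C\nu .\tag{4}$$

*Proof.* Stop each martingale $P_i$ at the clock at which neuron $i$ flips. Let $M(\tau)$ be the average of the stopped martingales, minus $g(u,y)$. Let $Y(\tau)$ be the part of this average due to neurons that have not flipped strictly before $\tau$, so that $Y(\tau_k)=Y_k$. Put

$$G=\max\Bigl(1,\ \sup_{\tau\le\tau_k}\frac{Y(\tau)}{\sqrt{u-\tau}}\Bigr)\le N .$$

The variables $P_i(0)$ are independent and lie in $[0,u^{-1/2}]$. Chernoff's bound gives

$$|M(0)|\le C\sqrt{\frac{L\,Y(0)}{N\sqrt u}}+\frac{CL}{N\sqrt u}\le CL\sqrt{G/N}.$$

Since $|p_r'|^2\le Cr^{-3/2}p_r$, the quadratic variation of $M$ up to $\tau_k$ is at most

$$\frac CN\int_0^{\tau_k}(u-\tau)^{-3/2}Y(\tau)\,d\tau\le\frac{CGL}N .$$

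The exponential martingale inequality, with a union bound over dyadic values of $G$, yields $\sup_{\tau\le\tau_k}|M|\le CL\sqrt{G/N}$.

The flips between $\tau$ and $\tau_k$ remove at most $N^{-1}\sum(u-\tau_l)^{-1/2}\le C\sqrt{u-\tau}$ from $Y$. Hence

$$Y(\tau)\le Y_k+C\sqrt{u-\tau}+2\sup|M| .$$

Dividing by $\sqrt{u-\tau}\ge N^{-1/2}$ gives $G\le Y_k/\sqrt{u-\tau_k}+CL\sqrt G$. Thus $G\le C(L^2+Y_k/\sqrt{u-\tau_k})$, which proves (3).

For (4), we may assume $Y_k\le C\sqrt{u-\tau_k}$, because the sum in (4) obeys this bound. Subtract (3) at $m$ from (3) at $k$. The error at $k$ is $O(\nu)$. The error at $m$ is at most $Y_m+C\nu$, by the inequality between arithmetic and geometric means. ∎

## 4.3 Upper Bound

A quiet sweep leaves no strongly unstable neuron. We show by convexity that few flips can follow it.

**Lemma 4.2.** *Suppose that a sweep contains $n\ge1$ flips, and that $k$ flips have occurred in total by its end. Then $K-k\le L^6\varepsilon\sqrt{nN}$.*

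*Proof.* Assume $k<K$. Each alive neuron had a nonnegative margin when it was visited in this sweep. By (1), taking $h=C\sqrt{Ln/N}$ with $C$ large gives $X_i(\tau_k)\ge-h/2$ on $\mathcal A_k$.

**The case $h\ge\varepsilon/L$.** Put $r=\tau_K-\tau_k$. At least $Nr/5$ neurons have yet to flip, and all of them have $X_i(\tau_k)\in[-h,C\sqrt{Lr}]$. On this interval $g\le C\varepsilon$, because $r\le5/L^2$. Chernoff's bound gives

$$r\le C\varepsilon(h+\sqrt{Lr})+CL/N .$$

Hence $r\le C\varepsilon h+CL\varepsilon^2\le CL^2\varepsilon h$, which suffices. From now on, assume $h<\varepsilon/L$.

**Convexity.** For $w>0$, define

$$F(w)=Y_k(\tau_k+w,-h),\qquad\Lambda(w)=\int_0^w\lambda(\tau_k+v)p_{w-v}(0)\,dv\asymp\sqrt w .$$

Our choice of $h$ gives $F(w)\le1/N$ for $w\le1/N$. For $w\ge1/N$, write $u=\tau_k+w$ and $r_l=u-\tau_l$. Equations (2) and (3) give

$$F-\Lambda=\Gamma+\mathcal E+O\Bigl(L^2N^{-1/2}\sqrt{1+F/\sqrt w}\Bigr),\tag{5}$$

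where

$$\Gamma=-\lambda(0)\sqrt{2u/\pi}+\frac1N\sum_{l<k}\bigl[p_{r_l}(0)-p_{r_l}(o_l-h)\bigr],$$

$$\mathcal E=g(u,-h)-\int_0^u[\lambda(u-v)-\lambda(0)]p_v(0)\,dv+\frac1N\sum_{l<k}\bigl[p_{r_l}(o_l-h)-p_{r_l}(o_l-h-d_{i_l}r_l)\bigr].$$

The function $\Gamma$ is convex in $w$, whatever the past overshoots were, because

$$p_r(0)-p_r(x)=\frac1{2\pi}\int_{\mathbb R}(1-\cos\xi x)\,e^{-\xi^2r/2}\,d\xi .$$

Each summand of $\mathcal E$ has derivative $O(|d_{i_l}|/r_l)$, so $|\mathcal E'|\le CL^{3/2}$.

At $w=1/N$, (5) gives $\Gamma+\mathcal E\le CL^2/\sqrt N$. Also, (2) gives $\Gamma+\mathcal E\le g(u,-h)-\Lambda+O(N^{-1/2})$. This is at most $-\varepsilon$ at $w_1=C_1\varepsilon^2$, for a suitable constant $C_1$. Convexity and $L^{3/2}\ll1/\varepsilon$ now imply

$$\Gamma+\mathcal E\le CL^2/\sqrt N-cw/\varepsilon\qquad(1/N\le w\le w_1).$$

Inserting this into (5) first gives $F/\sqrt w\le CL^4$, and then

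$$F(w)\le\Lambda(w)+C\nu-cw/\varepsilon\qquad(0<w\le w_1).\tag{6}$$

**Termination.** Let $k<m\le K$ and $u=\tau_m+1/N$, and suppose that $r=u-\tau_k\le w_1$. Let $\psi_r(x)$ be the expected negative part of an $\mathcal N(x,r)$ variable. We estimate in two ways the quantity

$$I=\int_{-\infty}^{-h}(-h-y)Y_k(u,y)\,dy=\frac1N\sum_{i\in\mathcal A_k}\psi_r\bigl(X_i(\tau_k)+h+d_ir\bigr).$$

Multiply (4) by $-h-y$ and integrate over $[-h-C\sqrt{Lr},-h]$. By (1), the omitted tails of the Gaussians in (4) contribute at most $N^{-10}$. Thus

$$I\ge\frac1N\sum_{k\le l<m}\psi_{r_l}(h-o_l+d_{i_l}r_l)-CL\nu r .$$

The function $\psi_v$ is decreasing and 1-Lipschitz, and $\psi_v(0)=\frac12\int_0^vp_w(0)\,dw$. Comparing the sum with an integral gives

$$I\ge\frac12\int_0^r\Lambda(w)\,dw-C(h+L\nu+\sqrt L\,r)\,r .\tag{7}$$

On the other hand, if $x\ge0$ and $|d|\sqrt w\le1$, then

$$\frac{\partial}{\partial w}\bigl[\psi_w(x+dw)\bigr]=\tfrac12p_w(x+dw)-d\,\Phi\Bigl(-\frac{x+dw}{\sqrt w}\Bigr)\le\tfrac12\bigl(1+C|d|\sqrt w\bigr)p_w(x+dw).$$

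Here we used $\Phi(-z)\le Cp_1(z)$ for $z\ge-1$. Summing over $\mathcal A_k$ and applying (6),

$$I\le\frac12\int_0^r\Lambda(w)\,dw+C\nu r+C\sqrt L\,r^2-cr^2/\varepsilon .$$

Together with (7), this yields $r\le C\varepsilon(h+L\nu)<w_1/2$. As $m$ increases, $r$ grows in steps of at most $5/N$, so it can never reach $w_1$. The bound therefore holds for $m=K$, which proves the lemma. ∎

Put $D_0=L^6\varepsilon\sqrt N$. If between $2^j$ and $2^{j+1}$ flips remain after a sweep, Lemma 4.2 shows that the sweep contained at least $\max(1,4^j/D_0^2)$ flips. There are thus at most $1+\min(2^j,D_0^2\,2^{-j})$ such sweeps. Summing over $j$ gives $T\le C(L+D_0)$, the upper bound of Theorem 3.

## 4.4 Lower Bound

We may assume $\varepsilon=e^{-\kappa^2/2}$, since otherwise the lower bound follows from $T\ge1$. We first exclude a sudden collapse of the activity. We then show that the overshoots must be small as the activity dies out, which forces the flips to spread over many sweeps.

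### The Law of an Update

We now reveal $X_i$ only when the alive neuron $i$ is visited, and reveal $Z_i$ just after its first visit. Conditionally on the past, the observed value $X$ is Gaussian, say $\mathcal N(z\sigma,\sigma^2)$.

In the first sweep, $\sigma=1+\tau_k/4$ and $z=\kappa$, where $\tau_k$ is the current clock. In later sweeps, $\sigma^2$ is the clock elapsed since the previous visit, and the mean is the previous value plus $d_i\sigma^2$. Visits with $\sigma=0$ can be ignored. Setting $n_0=N$, we have in sweep $t$

$$z\ge-1,\qquad\sigma^2\le5(n_{t-1}+n_t)/N .$$

The Gaussian density has the following two properties.

- **(G1)** For $\ell>0$, $\ \mathbb P(0\le X\le\ell)\ge c\min(1,\ell/\sigma)\,\mathbb P(X<0)$.
- **(G2)** Put $a=\sigma/(2+z)\le\sigma$. Given $X<0$, the density of $-X/a$ is at least $c$ on $[0,1]$, and at most $Ce^{-v/3}$ at each $v>0$.

The first follows from $p_1(z-v)\ge c\,\Phi(-z)$ for $0\le v\le1$. For the second, the density is proportional to $\exp\bigl(-\frac{zv}{2+z}-\frac{v^2}{2(2+z)^2}\bigr)$.

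We write $a_l$ for the scale $a$ at flip $l$. By a union bound, no visit with $z>C\sqrt L$ produces a flip.

### The Activity Cannot Collapse

**Lemma 4.3.** *Let $t_0=\lceil\log_2L\rceil$, and let $t_1$ be the first sweep with $n_t<L^2$. For some absolute constant $C$ and $R=\varepsilon^2L^{-C}$,*

$$n_t\ge NR\quad(t\le t_0+1),\qquad n_{t+1}\ge c\,n_t\quad(t_0\le t<t_1).$$

*Proof.* We use the martingale Chernoff bound. A count of adapted events lies between $\Sigma/2-CL$ and $2\Sigma+CL$, where $\Sigma$ is the sum of their conditional probabilities. In the first sweep, this gives $n_1\ge N\Phi(-\kappa)/2-CL\ge\varepsilon N/L$.

Fix $t$ and a possible value $n$ of $n_t$, and put $\ell=\sqrt{n/N}$. Consider the visits of sweep $t$ up to its $\lceil n/2\rceil$-th flip. Their conditional flip probabilities sum to at least $n/4-CL$. By (G1), at least $cn\min(1,\sqrt{n/n_{t-1}})-CL$ of these visits return a value in $[0,\ell]$.

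Each neuron with such a value sees at least $n/2$ further flips before its next visit. At that visit $\sigma\ge\ell$ and $z\le2$, so it flips with conditional probability at least $\Phi(-2)$. Writing $H_t=n_{t+1}/n_t$, we obtain

$$n_{t+1}\ge c\,n_t\min\bigl(1,\sqrt{H_{t-1}}\bigr)-CL .$$

As long as $n_t\min(1,\sqrt{H_{t-1}})\ge L^{3/2}$, the error can be absorbed into $c\le1$. Induction then gives

$$H_t\ge c^2H_0^{2^{-t}},\qquad n_{t+1}\ge c^{2t}NH_0^2 .$$

For $t\le t_0$, the last bound is at least $N\varepsilon^2L^{-C}\gg L^2$, and the same estimate verifies the condition needed at each step. For $t\ge t_0$ we have $H_0^{2^{-t}}\ge1/e$, so the induction continues while $n_t\ge L^2$. ∎

From now on, $k$ is the number of flips by the end of sweep $t_1$, and

$$u=\tau_k+L^2/N,\qquad r_l=u-\tau_l\quad(l<k).$$

Let $\rho_t$ be $u$ minus the clock at the start of sweep $t$, and put $\theta_t=n_t/(N\rho_t)$. For $t_0<t\le t_1$ and each flip $l$ of sweep $t$, Lemma 4.3 gives

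$$c\rho_t\le\rho_{t+1}\le r_l\le\rho_t,\qquad a_l/\sqrt{r_l}\le C\sqrt{\theta_t}\le C .\tag{8}$$

The last $\lfloor n_t/2\rfloor$ flips of the sweep have $\sigma^2\ge2n_t/N$. For these flips,

$$a_l\ge c\sqrt{n_t/(NL)} .\tag{9}$$

Call a flip $l<k$ *late* if $r_l\le R$. All late flips belong to sweeps $t>t_0$.

### A Constraint on the Overshoots

After sweep $t_1$, all alive particles lie above $-CL^{3/2}/\sqrt N$. Hence $Y_k(u,-y)\le1/N$ for $y\ge L^2/\sqrt N$, and (3) becomes

$$\frac1N\sum_{l<k}p_{r_l}(y-o_l+d_{i_l}r_l)=g(u,-y)+O(\nu).\tag{10}$$

Both sides are $CL$-Lipschitz in $y$, so (10) holds on all of $[0,1]$.

Let $\mathbb E_l$ average $o_l$ over the conditional law in (G2), and define

$$D(y)=\frac1N\sum_{l\text{ late}}\mathbb E_l\bigl[p_{r_l}(y-o_l)-p_{r_l}(y)\bigr].$$

Removing the expectations changes $D$ by $O(L/\sqrt N)$. Indeed, for each fixed $k$ and $y$, the differences are martingale increments bounded by $r_l^{-1/2}$, and Azuma's inequality applies. By (2) and (10), $D(y)$ therefore equals, up to $O(\nu)$,

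$$\begin{aligned}g(u,-y)&-\frac1N\sum_{l\text{ not late}}p_{r_l}(y-o_l+d_{i_l}r_l)-\int_0^R\lambda(u-v)p_v(y)\,dv\\&-\frac1N\sum_{l\text{ late}}\bigl[p_{r_l}(y-o_l+d_{i_l}r_l)-p_{r_l}(y-o_l)\bigr].\end{aligned}$$

For $0<y\le1$, the second derivatives of these four terms are $O(1)$, $O(R^{-1/2})$, $O(R^{-1/2})$ and $O(L^{3/2})$. For the integral, this follows from $p_v''=2\partial_vp_v$ and integration by parts. Thus $D$ differs from an affine function by $O(\nu+y^2/\sqrt R)$.

Put $y_0=(\nu\sqrt R)^{1/2}$. Then $y_0\ge\nu$, and choosing $C_0$ large makes $\sqrt R/y_0$ exceed any prescribed power of $L$. Comparing the slopes $(D(y)-D(0))/y$ at $y_0$ and at $y$ gives

$$\frac1N\sum_{l\text{ late}}\bigl[q_l(y_0)-q_l(y)\bigr]\le\frac{Cy}{\sqrt R}\qquad(y_0\le y\le1),\tag{11}$$

where

$$q_l(y)=\frac1y\,\mathbb E_l\bigl[p_{r_l}(y-o_l)-p_{r_l}(y)-p_{r_l}(o_l)+p_{r_l}(0)\bigr].$$

**Lemma 4.4.** *For a late flip, write $a=a_l$ and $r=r_l$. For $0<y'<y$,*

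$$q_l(y)\asymp\frac a{r^{3/2}}\Bigl(e^{-y^2/2r}+\frac a{y+\sqrt r}\Bigr),\qquad q_l(y)-q_l(y')\le\frac{Cya^2}{r^{5/2}} .$$

*Proof.* By scaling take $r=1$, so that $a\le C$ by (8). Write $p=p_1$ and $o=o_l$. The bracket defining $q_l$, multiplied by $\sqrt{2\pi}$, equals

$$(1-e^{-y^2/2})(1-e^{-o^2/2})+e^{-(y^2+o^2)/2}(e^{yo}-1).$$

Both terms are nonnegative. Restricting to $o\in[a/2,a]$ and using (G2) gives the lower bound.

Taylor's formula in $o$ gives

$$q_l(y)=p(y)\,\mathbb E_l[o]+\mathbb E_l\int_0^o(o-v)\,\frac{p''(y-v)-p''(-v)}y\,dv .$$

The difference quotient is $O(1/(1+y))$, and it is Lipschitz in $y$ uniformly in $v$. The first term decreases in $y$. Since $\mathbb E_l[o]\le Ca$ and $\mathbb E_l[o^2]\le Ca^2$, both remaining bounds follow. ∎

### Counting the Sweeps

Let $\omega$ be the measure with an atom of mass $a_l/(Nr_l^{3/2})$ at each point $x=\sqrt{r_l}\in[y_0,\sqrt R]$. At this atom, put $\eta(x)=a_l/\sqrt{r_l}$. Write $\omega(\ell)=\omega([y_0,\ell])$. By (8), we have $\eta\le C$, and the total mass is at most $CL$.

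By Lemma 4.4, there is a constant $C_2$ such that $q_l(y)\le\frac12q_l(y_0)$ whenever $y\ge C_2\max(y_0,\sqrt{r_l})$. Take $\ell\in[y_0,\sqrt R]$ and set $y=C_2\ell$ in (11). The flips with $\sqrt{r_l}\le\ell$ contribute at least $c\,\omega(\ell)$ to the left side. Bounding the others by the second estimate of Lemma 4.4, we obtain

$$\omega(\ell)\le C\ell\Bigl(\frac1{\sqrt R}+\int_{x>\ell}\eta(x)\,\frac{d\omega(x)}x\Bigr).\tag{12}$$

We use this inequality twice. First, let

$$\Psi(\ell)=\frac\ell{\sqrt R}+\int\min(1,\ell/x)\,d\omega(x).$$

By (12) and $\eta\le C$, we have $\Psi=\ell\Psi'+\omega(\ell)\le C\ell\Psi'$ almost everywhere. Integrating from $\ell$ to $\sqrt R$ gives

$$\omega(\ell)\le CL\,(\ell/\sqrt R)^{c}.\tag{13}$$

Put $\ell_0=Cy_0$, with $C$ large enough that, by (8), every flip of a sweep with $\ell_0^2\le\rho_t\le R$ gives an atom of $\omega$. By (9), such a sweep contributes mass at least

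$$c\,L^{-1/2}\theta_t^{3/2}.\tag{14}$$

Combining (8), (13) and (14), its atoms satisfy $\eta\le C\sqrt L\,(\rho_t/R)^{c}$. Thus $\eta\le L^{-2}$ on $[\ell_0,\ell_1]$, where $\ell_1=\sqrt R\,L^{-C}$.

We now return to (12) with this improved bound. Let $\Xi$ be the supremum of $\omega(\ell)/\ell$ on $[\ell_0,\ell_1]$. The part of the integral above $\ell_1$ is at most $CL/\ell_1$. Each of the $O(L)$ dyadic intervals between $\ell$ and $\ell_1$ contributes at most $2\Xi L^{-2}$. Hence $\Xi\le CL/\ell_1+C\Xi/L$, and so

$$\omega(\ell)\le L^C\ell/\sqrt R\qquad(\ell_0\le\ell\le\ell_1).\tag{15}$$

Finally, $\rho_t$ decreases from above $R$ to $L^2/N$, and (8) gives $\log(\rho_t/\rho_{t+1})\le C\theta_t\le C$. For a large constant $C_3$, the sweeps with $\ell_0^2\le\rho_t\le C_3\ell_0^2$ therefore satisfy $\sum\theta_t\ge1$. There are at most $T$ of them, and $C_3\ell_0^2\le\ell_1^2$ if $C_0$ is large. Hölder's inequality, (14) and (15) give

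$$T^{-1/2}\le\sum\theta_t^{3/2}\le L^Cy_0/\sqrt R .$$

Consequently

$$T\ge L^{-C}\frac R{y_0^2}=L^{-C}\frac{\sqrt R}\nu\ge L^{-C'}\varepsilon\sqrt N .$$

This completes the proof of Theorem 3. The corollary follows by substituting $J_D=a\sqrt{\log N}$. ∎

# 5. Conclusion

## 5.1 Summary and Limitations

A constant self-coupling gives a Gaussian asymmetric network the convergence guarantee of a Hopfield network. The guarantee covers all inputs, and it survives any symmetric change of the couplings, including Hebbian learning. After an arbitrary change, Theorem 2 gives a criterion that depends only on the norm of the antisymmetric part.

Convergence can nevertheless be slow. In the setting of Theorem 3, a budget of $N^\alpha$ sweeps, with $0<\alpha<\frac12$, produces a threshold at $\sqrt{(1-2\alpha)\log N}$.

Our results have three limitations. The constant $7$ is not sharp. The Lyapunov function is defined by a maximum over walks, and we give no efficient way to evaluate it. Theorem 3 uses $J_D\ge C\sqrt{\log\log N}$ to exclude repeated flips and to absorb logarithmic errors, so it does not cover the values near $0.75$ simulated in [1].

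## 5.2 Future Directions

We conjecture that $T=N^{1/2+o(1)}$ for every sufficiently large fixed $J_D$. A proof would have to control the memory created when neurons flip back. It would also be interesting to locate the self-coupling at which the last cycle disappears, and to decide whether it exceeds the threshold for convergence from a typical state.
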